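\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A Glass Phase without Disorder\\ in a Gauge Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-layer version of Matsui's gauge neural network. Each of $n$ neurons is joined to each of $m=rn$ neurons by a dynamical synapse with values $0,\pm1$, biased toward $0$. The synapses interact through a uniform frustrating loop term of strength $\gamma$. For large fixed $r$, for $K_0\log r\le\gamma\le r^{1/4}$, and for weak coupling to the neurons, we prove that the network is a glass. The Gibbs measure splits into $\exp(\Theta(nm))$ inequivalent states. The equilibrium dynamics stays in one state for a time exponential in $n$, although every synapse keeps changing at a rate bounded away from zero. The states are labelled by a gauge-covariant, almost conserved matrix, and they can hold order $n$ random associations with a small error rate. For $\gamma\le c/r$ and weak coupling to the neurons, the synapses decorrelate in a time of order one.
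\end{abstract}

\section{Introduction}

In the Hopfield model \cite{Hopfield}, memories last because the synapses are held fixed. Matsui \cite{Matsui} proposed to let the synapses fluctuate together with the neurons, under an energy with local $Z(2)$ gauge symmetry. His paper leaves two basic questions.

\medskip
\noindent(1) What carries long-term memory when every synapse is noisy? He suggested that there may be a conserved quantity.

\noindent(2) Can such a network, which has no quenched couplings, have a spin-glass phase? He pointed to long-range correlations and frustration as the ingredients to study.

\medskip
We answer both questions for a two-layer network with his three-valued synapses and a frustrating loop term. We need one layer to be much wider than the other, the synapses to be biased toward $0$, the loop coupling to lie in a suitable window, and the coupling to the neurons to be weak. Under these conditions the equilibrium measure shatters into states labelled by a quantity that is conserved for an exponentially long time. This quantity carries nearly all the entropy of free synapses, at a noise level that does not depend on the size of the network.

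In Sect.~2, we recall the gauge network and related work. In Sect.~3, we define the model and state the results. In Sect.~4, we prove equilibrium estimates, and in Sect.~5, we turn them into statements on the time evolution. In Sect.~6, we list what remains open.

\section{Gauge neural network}

The energy proposed in \cite{Matsui} consists of the Hopfield term and a series of loop terms,
\[
E=-\frac12\sum S_iJ_{ij}S_j+\frac{g_2}{2}\sum J_{ij}^2+\frac{g_3}{3!}\tr J^3+\frac{g_4}{4!}\tr J^4+\cdots .
\]
It is invariant under $S_i\to V_iS_i$, $J_{ij}\to V_iJ_{ij}V_j$ with $V_i=\pm1$. Matsui studied lattice versions by mean field theory, with $J=\pm1$ (Model I) and $J=0,\pm1$ (Model II). Simulations followed for learning and for negative plaquette coupling \cite{KMS}, and for random connections \cite{TNM}. By Elitzur's theorem \cite{Elitzur}, a local symmetry is not broken when each neuron has boundedly many neighbors. What survives on a lattice is topological memory; see \cite{Thorngren} for a recent stability theorem.

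Question (2) is an instance of the problem of self-induced disorder \cite{BM,MPR}. Cugliandolo, Kurchan, Parisi and Ritort \cite{CKPR} considered a rectangular matrix of $\pm1$ spins with energy $\tr(JJ^{T})^2$, which is the term $g_4>0$ on a complete bipartite graph. They found a glassy regime in simulations. Hartnoll, Mazenc and Shi \cite{HMS} studied more general matrix spin models above the glass temperature. We know of no earlier proof of a glass phase in a matrix spin model of this kind. Ours is a three-valued variant of the model of \cite{CKPR}.

Shattering and freezing have been proved for models with random couplings, such as the $p$-spin model \cite{GJK} and the symmetric perceptron \cite{PX,ALS}. Placke et al.\ \cite{Placke} proved spin-glass order for certain low-density parity check codes, using linearity over $\mathbb F_2$ and the expansion of a suitably chosen graph. The model below has no disorder to average over and no linear structure. It is invariant under all permutations within each layer.

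\section{Frustrated model with two layers}

Let $m=rn$, where $r$ is a fixed positive integer. The neurons are $S_i=\pm1$ $(i\le n)$ and $S'_a=\pm1$ $(a\le m)$. The synapses form an $n\times m$ matrix with entries $J_{ia}\in\{0,\pm1\}$ and rows $J_i$. Put $\Delta_{il}=J_i\cdot J_l$ for $i\ne l$, and $\Delta_{ii}=0$. The Gibbs measure $\mu\propto e^{-\beta E}$ on configurations $X=(S,S',J)$ is given by
\begin{equation}\label{energy}
\beta E=-\frac{\lambda}{\sqrt m}\sum_{i,a}S_iJ_{ia}S'_a+g\sum_{i,a}J_{ia}^2+\frac{\gamma}{2n}\sum_{i<l}\Delta_{il}^2,\qquad \gamma>0 .
\end{equation}
The last term sums $J_{ia}J_{la}J_{lb}J_{ib}$ over closed walks of length four. It is Matsui's $g_4$ term without the degenerate walks $i=l$, which would only add a constant for $\pm1$ synapses. Every term is gauge invariant.

We always assume $g>\log2$. A free synapse ($\gamma=\lambda=0$) is then nonzero with probability $p=2/(2+e^g)<1/2$, and its entropy is
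\[
s=-(1-p)\log(1-p)-p\log(p/2).
\]

The time evolution $X_t$ is the heat-bath dynamics: each neuron and each synapse is resampled from its conditional law at rate one. For a two-valued variable this is the asynchronous form of Matsui's noisy threshold rule, with logistic noise. The equilibrium autocorrelation
\[
q(t)=\langle J_{ia}(0)J_{ia}(t)\rangle
\]
does not depend on $(i,a)$.

\begin{theorem}[Glass phase]\label{glass}
Fix $g>\log2$. There are $K_0,r_0$ such that, whenever
\begin{equation}\label{window}
r\ge r_0,\qquad K_0\log r\le\gamma\le r^{1/4},
\end{equation}
there are $\lambda_0,\delta>0$ for which the following holds for $|\lambda|\le\lambda_0$ and all large $n$. There is a gauge-covariant map $X\mapsto\hat J(X)\in\{0,\pm1\}^{n\times m}$, whose level sets we call \emph{states}, with these properties.
\begin{enumerate}
\item[(a)] In equilibrium, $\hat J(X_t)$ is constant on $0\le t\le e^{\delta n}$ with probability at least $1-e^{-\delta n}$. Yet each synapse changes its value at a mean rate of at least $\delta$.
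\item[(b)] Apart from states of total weight at most $e^{-\delta n}$, every state $\Omega$ satisfies
\[
\mu(\Omega)\le e^{-(s-r^{-1/3})nm},\qquad
\big\langle\#\{(i,a):J_{ia}\ne\hat J_{ia}\}\,\big|\,\Omega\big\rangle\le nm/r^2 ,
\]
and the dynamics started from $\mu(\cdot|\Omega)$ stays in $\Omega$ up to time $e^{\delta n}$ with probability at least $1-e^{-\delta n}$.
\item[(c)] $q(t)\ge p/2$ for $t\le e^{\delta n}$, and $q(t)\le e^{-\delta n}$ for $t\ge e^{n/\delta}$.
\end{enumerate}
\end{theorem}

Gauge transformations and permutations form a group of order $2^{n+m}n!\,m!=e^{o(nm)}$. Hence (b) gives at least $\exp[(s-r^{-1/3}-o(1))nm]$ states that are not related by these symmetries. By (c), $e^{\Theta(n)}$ is the true time scale on which the synapses forget.

\begin{theorem}[Liquid phase]\label{liquid}
Fix $g>\log2$. There is $c>0$ such that, if $r\ge1$, $\gamma\le c/r$, $|\lambda|\le c$ and $n$ is large, then $q(t)\le2e^{-t/2}+e^{-n/10}$ for all $t\ge0$.
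\end{theorem}

\begin{center}
Table 1. Phases of (\ref{energy}) for large $r$ and small $\lambda$.\\[3pt]
\begin{tabular}{|c|c|c|c|}
\hline
Phase & Loop coupling & $\lim_{t\to\infty}\liminf_{n\to\infty}q(t)$ & Lifetime\\
\hline
Liquid & $\gamma\le c/r$ & $0$ & $O(1)$\\
\hline
Glass & $K_0\log r\le\gamma\le r^{1/4}$ & $\ge p/2$ & $e^{\Theta(n)}$\\
\hline
\end{tabular}
\end{center}

The states can serve as memories. We read them by presenting a cue to the first layer and applying the threshold rule once to the second.

\begin{corollary}[Associations]\label{assoc}
Given $g>\log2$ and $\varepsilon>0$, there are $\alpha>0$ and $r_1$ such that the following holds in the setting of Theorem~\ref{glass} with $r\ge r_1$. Let $(\xi^\nu,\eta^\nu)$, $\nu\le M=\lfloor\alpha n\rfloor$, be independent and uniform in $\{\pm1\}^n\times\{\pm1\}^m$. There is a randomized choice of $X_0$, depending on these pairs, such that for each $t\le e^{\delta n}$ the expected fraction of indices $(\nu,a)$ with $\sgn\sum_i\xi_i^\nu J_{ia}(t)\ne\eta_a^\nu$ is at most $\varepsilon$.
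\end{corollary}

The idea of the proof is as follows. We show that typical configurations are locally stable, in the sense of a curvature inequality. Positive curvature everywhere would imply fast mixing. Positive curvature outside a set of exponentially small weight implies only that the dynamics relaxes quickly to an almost conserved local mean. If the synapses rarely flip, this mean must be close to the initial configuration.

Below, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the operator norm. Constants $c,C$ depend only on $g$. Constants $\delta>0$ may also depend on $r,\gamma$ and may decrease from line to line. An event is \emph{likely} if it has probability at least $1-e^{-\delta n}$. We use without comment that the unit sphere of $\R^d$ has a $\frac14$-net of size $9^d$, and that operator norms are computed on such nets up to a factor $2$.

\section{Equilibrium estimates}

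In this section $\lambda=0$, and $\Prob,\E$ refer to the law $\mu_0$ of $J$. Put $\kappa=\gamma/n$, and let $\pi$ be the product law of free synapses.

\subsection{The law of one row}

Fix a row $v=J_i$, and let $A$ be the matrix of the other rows. Given $A$, the law of $v$ is $\pi(v)e^{-\kappa|Av|^2/2}/\cZ(A)$. Let $\theta$ be a centered Gaussian vector in $\R^{n-1}$ with covariance $\kappa I$, and put $x=A^T\theta$. Then
\[
\cZ(A)=\E_\theta\prod_a\varphi(x_a),\qquad \varphi(x)=1-p+p\cos x\ge1-2p>0 .
\]
The positivity of $\varphi$ is the reason for the assumption $g>\log2$. It gives domination inequalities like those of Banaszczyk \cite{Ban} for lattice Gaussians.

\begin{lemma}\label{dom}
For all $\gamma>0$, $r\ge1$ and $A$, and all real vectors $t,h$,
\[
\E[e^{t\cdot Av}|A]\le e^{|t|^2/2\kappa},\qquad
\E[e^{h\cdot v}|A]\le e^{C|h|^2},\qquad
\cZ(A)\ge(1+C\kappa m)^{-n/2}.
\]
\end{lemma}

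\begin{proof}
For real $y$ we have $\E_\pi e^{-\kappa|Av-y|^2/2}=\E_\theta e^{-\mathrm i\theta\cdot y}\prod_a\varphi(x_a)\le\cZ(A)$. Completing the square with $y=t/\kappa$ gives the first bound.

For the second, $\E_\pi e^{h\cdot v-\kappa|Av|^2/2}=\E_\theta\prod_a\varphi(x_a-\mathrm ih_a)$. Since $\varphi\ge1-2p$,
\[
|\varphi(x-\mathrm ih)|^2\le\varphi(x)^2\big[(1+C(\cosh h-1))^2+C\sinh^2h\big]\le\varphi(x)^2e^{Ch^2}.
\]

Finally, $\varphi(x)\ge e^{-Cx^2}$ gives $\cZ(A)\ge\det(1+2C\kappa AA^T)^{-1/2}$. The diagonal entries of $AA^T$ are at most $m$, so Hadamard's inequality gives the third bound.
\end{proof}

Let $I$ be a set of rows, and let $T$ be an array that depends only on the rows outside $I$. Applying the lemma to the rows of $I$ one at a time gives
\begin{equation}\label{sub}
\E\big[e^{\sum_{i\in I}T_i\cdot J_i}\big|J_{I^c}\big]\le e^{C|T|^2},\qquad
\E\big[e^{\sum_{i\in I,\,l\notin I}T_{il}\Delta_{il}}\big|J_{I^c}\big]\le e^{|T|^2/2\kappa}.
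\end{equation}
In the same way, for fixed $T$,
\begin{equation}\label{subD}
\E\,e^{\sum_{i<l}T_{il}\Delta_{il}}\le e^{|T|^2/2\kappa}.
\end{equation}
Write $J^B$ for the submatrix with columns in $B$. By (\ref{sub}), (\ref{subD}) and nets, with probability at least $1-e^{-2n}$,
\begin{equation}\label{norms}
\|\Delta\|\le C\sqrt{n/\kappa},\qquad
\|J^B\|^2\le C\big(n+j\log(em/j)\big)\quad\text{whenever }|B|\le j\le m .
\end{equation}
In particular $\|J\|^2\le Cm$.

For the rest of Sect.~4 we assume (\ref{window}), with $K_0$ and then $r_0$ large. The third bound of Lemma~\ref{dom} also holds when $A$ has fewer rows. Adding the rows one at a time, we obtain, with $\Lambda=C\log r$,
\begin{equation}\label{dens}
\cZ(A)\ge e^{-\Lambda n},\qquad \mu_0(J)\le e^{\Lambda n^2}\pi(J).
\end{equation}
Since $\pi(|v|^2<pm/2)\le e^{-cm}$, the first of these bounds shows that, with probability at least $1-e^{-2n}$,
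\begin{equation}\label{rows}
|J_i|^2\ge pm/2\quad\text{for all }i .
\end{equation}
We fix the sparsity level
\[
k=\lceil n/r^{28}\rceil .
\]
Then $k\log(em/k)\le n/r^{27}$, so (\ref{norms}) gives $\|J^B\|^2\le Cn$ for $|B|\le2k$.

\subsection{Sparse directions of a row}

\begin{lemma}\label{cov}
There is a set of matrices $A$, called regular, of probability at least $1-e^{-n}$, on which
\[
\big|\E[(y\cdot v)(y'\cdot v)|A]\big|\le C/r,\qquad \E[v_a^2|A]\ge p-C/r .
\]
Here $a$ is arbitrary, and $y,y'$ are any unit vectors with disjoint supports of total size at most $2k$.
\end{lemma}

\begin{proof}
A regular $A$ is one that satisfies the analogues of (\ref{norms}) and (\ref{rows}), and also (\ref{generic}) below. Put $f(\theta)=\prod_a\varphi(x_a)=e^{-U(\theta)}$. Let $\nu_A$ be the probability measure with density proportional to $e^{-|\theta|^2/2\kappa}f(\theta)$. With $\psi(x)=p\sin x/\varphi(x)$, for $a\ne b$,
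\begin{equation}\label{moments}
\E[v_av_b|A]=-\int\psi(x_a)\psi(x_b)\,d\nu_A,\qquad
\E[v_a^2|A]=\int\frac{p\cos x_a}{\varphi(x_a)}\,d\nu_A .
\end{equation}

\emph{Step 1: a convex region.} The function $(-\log\varphi)''$ is bounded, and it is at least $p/2$ on an interval $[-x_0,x_0]$. If $|\theta|\le\tau$, then $B=\{a:|x_a|>x_0\}$ has size at most $C\tau^2m$. Also $AA^T\succeq pm/2-Cn$. So by (\ref{norms}), for a small constant $\tau$ and large $r$,
\[
\nabla^2U\succeq\tfrac p2AA^T-C\,A^B(A^B)^T\succeq cm\qquad(|\theta|\le\tau).
\]
Fix this $\tau$. By the Brascamp--Lieb inequality \cite{BL}, a measure on a convex set whose potential has Hessian at least $cm$ satisfies $\operatorname{Var}F\le\sup|\nabla F|^2/cm$.

Apply this to $\nu_A$ conditioned on the ball $|\theta|\le\tau$, and to the odd functions $\sum_ay_a\psi(x_a)$ and $x_a$. Their gradients are at most $C\sqrt n$, so their second moments are at most $C/r$. Note also that $|\sum_ay_a\psi(x_a)|\le C\sqrt k$ and $p\cos x/\varphi(x)\ge p-C\min(x^2,1)$. By (\ref{moments}), it now suffices to prove
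\begin{equation}\label{far}
\nu_A(|\theta|>\tau)\le e^{-\delta n}.
\end{equation}

\emph{Step 2: reduction to a covering bound.} Put $R^2=4\gamma(\Lambda+2)$ and
\[
\Gamma=\{|\theta|\le R,\ U(\theta)\le(\Lambda+1)n\}.
\]
The Gaussian probability of $|\theta|>R$ is at most $2^{n/2}e^{-R^2/4\kappa}$. So (\ref{dens}) gives $\nu_A(\Gamma^c)\le2e^{-n}$.

Since $f$ is a characteristic function, $\int e^{-|\theta-\theta_0|^2/2\kappa}f\,d\theta$ is largest at $\theta_0=0$. Hence, for any ball of radius $\tau/2$, its intersection with $\{|\theta|>\tau\}$ has $\nu_A$-measure at most
\[
e^{-\tau^2/2\kappa+\tau^2/8\kappa}=e^{-3\tau^2n/8\gamma}.
\]
So (\ref{far}) follows if $\Gamma$ can be covered by $e^{\tau^2n/8\gamma}$ such balls.

Let $|\theta|_*$ be the distance from $\theta$ to $2\pi\mathbb Z^{n-1}$. Let $\Gamma_0\subset\Gamma$ be a maximal set that is $\tau/2$-separated for $|\cdot|_*$. Only polynomially many lattice points have norm at most $2R+\tau$. It is therefore enough to show that $|\Gamma_0|\le e^{\tau^2n/9\gamma}$.

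\emph{Step 3: orthogonal near-periods.} Define
\[
D(\theta)^2=\frac1m\sum_a(1-\cos x_a).
\]
Up to a constant, $D(\theta)$ is the norm of the vector $(e^{\mathrm ix_a}-1)_a$. So $D$ is even and subadditive, and $D(\theta)\le C|\theta|$. On $\Gamma$ we have $D^2\le(\Lambda+1)/pr$.

Let $\epsilon\le\tau/8$ be a small constant, chosen below, and put
\[
\ell=\big\lfloor\tau^2n/(10\gamma\log(3R/\epsilon))\big\rfloor .
\]
Call $(\omega_1,\dots,\omega_\ell)$ \emph{admissible} if the $\omega_j$ are orthogonal, $|\omega_j|\le2R$ and $|\omega_j|_*\ge\tau/4$.

Suppose that $|\Gamma_0|>e^{\tau^2n/9\gamma}$. We construct an admissible family inductively. The ball of radius $R$ in the span of $\omega_1,\dots,\omega_{j-1}$ is covered by $(3R/\epsilon)^\ell<|\Gamma_0|$ balls of radius $\epsilon$. So two distinct points $\theta,\theta'\in\Gamma_0$ have projections within $2\epsilon$ of each other. Let $\omega_j$ be the component of $\theta-\theta'$ orthogonal to the span. Then $|\omega_j|_*\ge\tau/2-2\epsilon$, and $D(\omega_j)\le C\epsilon$ for large $r$.

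Fix an $\epsilon$-net of the admissible families, consisting of admissible families, for the metric $\max_j|\omega_j-\omega_j'|$. It has size at most $(1+4R/\epsilon)^{n\ell}$. Some member of the net still has $D(\omega_j)\le C\epsilon$ for all $j$.

On the other hand, for an admissible family,
\[
\E_\pi D(\omega_j)^2=1-\prod_i\varphi(\omega_{ji})\ge1-e^{-c|\omega_j|_*^2}\ge c_1>0,
\]
where $c_1$ does not depend on $\epsilon$. Our last condition on a regular $A$ is
\begin{equation}\label{generic}
\sum_jD(\omega_j)^2>c_1\ell/2\quad\text{for every member of the net.}
\end{equation}
For small $\epsilon$ this contradicts the construction above, and (\ref{far}) follows.

\emph{Step 4: the probability of (\ref{generic}).} Let $F=m\sum_jD(\omega_j)^2$. Changing the entry $A_{ia}$ changes $F$ by at most
\[
2\Big|\sum_j\omega_{ji}\sin(A^T\omega_j)_a\Big|+2\sum_j\omega_{ji}^2 .
\]
The matrix $(\omega_{ji})$ has operator norm at most $2R$. So the squares of these bounds sum over $(i,a)$ to at most $w=CR^4\ell m$, for every $A$. For a function of independent variables with this property, $\pi(F\le\E_\pi F-t)\le e^{-t^2/2w}$ \cite[Theorem 6.7]{BLM}.

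Thus (\ref{generic}) fails under $\pi$ with probability at most
\[
(1+4R/\epsilon)^{n\ell}e^{-c\ell m/R^4}\le\exp\big(-cn^2r^{1/4}/\log^3r\big).
\]
Here we used $\gamma\le r^{1/4}$, $R^4\le C\gamma^2\log^2r$ and $\ell\ge cn/(\gamma\log r)$. By (\ref{dens}), the failure probability under $\mu_0$ is at most $e^{-n^2}$.
\end{proof}

\subsection{Active synapses}

Let $G$ be $J^TJ$ with its diagonal set to zero. Call the synapse $(i,a)$ \emph{active} if $|(\Delta J)_{ia}|\ge pn/8$.

\begin{lemma}\label{sparse}
The following are likely.
\begin{enumerate}
\item[(i)] Every column of $J$ has at least $3pn/4$ nonzero entries.
\item[(ii)] All principal submatrices of $G$ and of $\Delta$ of size at most $2k$ have norm at most $Cn/r$.
\item[(iii)] Every row and every column contains at most $k$ active synapses.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_i=(y\cdot J_i)(y'\cdot J_i)$ with $y,y'$ as in Lemma~\ref{cov}, or let $Y_i=p-J_{ia}^2$. Given the other rows, $e^{c|Y_i|}$ has mean at most $C$, by Lemma~\ref{dom}. Hence $e^{2Y_i/r}$ always has conditional mean at most $e^{C/r}$. By Lemma~\ref{cov}, $e^{Y_i/r}$ has conditional mean at most $e^{C/r^2}$ when the other rows are regular.

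Put $a_j=\E\prod_{i\ge j}e^{Y_i/r}$. Condition on all rows but $j$, and use Cauchy--Schwarz on the irregular event. This gives
\[
a_j\le e^{C/r^2}a_{j+1}+e^{-n/2+Cn/r}.
\]
So $a_1\le2e^{Cn/r^2}$, and $\Prob(\sum_iY_i\ge C'n/r)\le2e^{-n/r^2}$ for a suitable $C'$. This proves (i).

The number of choices of supports and of net vectors $y,y'$ is at most $e^{Cn/r^{27}}$. So it is likely that every block of $G$ between disjoint sets of total size at most $2k$ has norm at most $Cn/r$. A symmetric matrix with zero diagonal equals four times the average of its block between a uniformly random subset and the complement. This gives (ii) for $G$. For $\Delta$, (\ref{subD}) gives $\Prob(|u^T\Delta u|\ge n/r)\le2e^{-c\gamma n/r^2}$ for unit $u$, and the same union bound applies.

For the rows in (iii), let $\sigma$ be a vector with $k$ entries $\pm1$ and all others zero. Then $\sum_a\sigma_a(\Delta J)_{ia}=A\sigma\cdot Av$. If $A$ satisfies (\ref{norms}), then $|A\sigma|^2\le Cnk$. By Lemma~\ref{dom}, the sum then exceeds $pnk/16$ with conditional probability at most $e^{-c\gamma k}$.

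For the columns, take signs $\sigma_i$ on a set $I$ of $k$ rows, and write
\[
\sum_{i\in I}\sigma_i(\Delta J)_{ia}=\sum_{i\in I,\,l\notin I}\sigma_iJ_{la}\Delta_{il}+\sum_{i,l\in I}\sigma_i\Delta_{il}J_{la}.
\]
On the event (ii), the second sum is at most $Ckn/r<pnk/16$. By (\ref{sub}) with $|T|^2\le kn$, the first sum exceeds $pnk/16$ with probability at most $e^{-c\gamma k}$.

In both cases there are at most $m(2em/k)^k\le e^{Ck\log r}$ choices. Since $\gamma\ge K_0\log r$, (iii) follows.
\end{proof}

\subsection{The exchange term}

Two synapses in different rows and columns interact with strength only $O(1/n)$. There are many such pairs, however, so we need cancellation in the symmetric bilinear form
\[
Q(Z,Z')=\sum_{i\ne l}(Z_i\cdot J_l)(Z'_l\cdot J_i),\qquad Z,Z'\in\R^{n\times m}.
\]
This is $\tr(ZJ^TZ'J^T)$ with the diagonal of $ZJ^T$ removed. Therefore
\begin{equation}\label{triv}
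|Q(Z,Z')|\le\|J\|^2|Z||Z'|,\qquad |Q(Z,Z')|\le2\|J\|^2\operatorname{rank}(Z)\|Z\|\|Z'\| .
\end{equation}

\begin{lemma}\label{exch}
It is likely that $|Q(Z,Z)|\le C(n/r)|Z|^2$ simultaneously for all $Z$ with at most $k$ nonzero entries in each row and each column.
\end{lemma}

The proof is a chaining argument for a quadratic form, in the spirit of \cite{KMR}. A direct use of covering numbers would lose a power of $\log n$, which we cannot afford at fixed temperature. We avoid the loss by uniform convexity, following ideas of \cite{BPST} and \cite[Chapter 4]{Tal}.

\begin{proof}
\emph{Step 1: fixed matrices.} For fixed $Z,Z'$ and $u\ge1$, with probability at least $1-2e^{-u}$,
\begin{equation}\label{chaos}
|Q(Z,Z')|\le C\big(|Z||Z'|\sqrt u+\|Z\|\|Z'\|u\big).
\end{equation}
Indeed, $Q$ is the average of $4Q_I$ over uniformly random sets $I$, where $Q_I$ keeps the terms with $i\in I$, $l\notin I$. By (\ref{sub}), $\E e^{tQ_I}\le\E e^{Ct^2|\mathcal MJ|^2}$, where $\mathcal MJ=Z_I(J_{I^c})^TZ'_{I^c}$ and subscripts select rows. The linear map $\mathcal M$ has Frobenius norm at most $|Z||Z'|$ and operator norm at most $\|Z\|\|Z'\|$.

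Linearize $|\mathcal MJ|^2$ with a standard Gaussian vector $\chi$ and use (\ref{sub}) again. For $|t|\le c/(\|Z\|\|Z'\|)$ this gives
\[
\E e^{tQ_I}\le\E_\chi e^{Ct^2|\mathcal M^T\chi|^2}\le e^{Ct^2|Z|^2|Z'|^2}.
\]
Jensen's and Chernoff's inequalities yield (\ref{chaos}).

\emph{Step 2: a potential.} For $L\in\R^{n\times m}$ let
\[
\Phi(L)=\inf_{L=L^0+L^1+L^2}\Big\{|L^0|^2+\sqrt k\sum_i\|L^1_{i\,\cdot}\|_4^2+\sqrt k\sum_a\|L^2_{\cdot\,a}\|_4^2\Big\}.
\]
This function is convex and homogeneous of degree two. If $Z$ is as in the lemma and $|Z|\le1$, H\"older's inequality gives $\langle Z,L\rangle\le\sqrt{3\Phi(L)}$. Hence
\[
\Psi(L):=\langle Z,L\rangle-\Phi(L)\le3/4 .
\]
The inequality $\|x+y\|_4^2+\|x-y\|_4^2\le2\|x\|_4^2+6\|y\|_4^2$ \cite{BCL} passes to the infimum, so $\Phi(L+W)+\Phi(L-W)\le2\Phi(L)+6\Phi(W)$. Fix a subgradient $Y(L)$ of $\Phi$ at every $L$. Then
\begin{equation}\label{gain}
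\Psi(L+tW)-\Psi(L)\ge t\langle Z-Y(L),W\rangle-6t^2\Phi(W).
\end{equation}

\emph{Step 3: witnesses.} Put $k_1=\lceil n/r^{14}\rceil$ and $\Theta=n/r^6$. For $u,w$ in fixed $\frac14$-nets of the unit spheres of $\R^n$ and $\R^m$, write $u=u'+u''$ and $w=w'+w''$, where $u',w'$ keep the $k_1$ largest entries in absolute value. Then
\[
uw^T=u'w'^T+u'w''^T+u''w^T,\qquad \|u''\|_4^2,\ \|w''\|_4^2\le k_1^{-1/2}.
\]
Let $\mathcal W_1$ consist of all the matrices $u'w''^T$ and $u''w^T$. They satisfy $\Phi(W)\le\sqrt{k/k_1}\le2r^{-7}=:\sigma(W)$, and $\log|\mathcal W_1|\le Cm$.

Let $\mathcal W_0$ consist of the products $uw^T$, where $u,w$ run over $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $k_1$. They satisfy $\Phi(W)\le1=:\sigma(W)$, and $\log|\mathcal W_0|\le Ck_1\log(em/k_1)$.

Whenever $\|Z-Y\|>\epsilon$, the decomposition above provides a \emph{witness} $W\in\mathcal W_0\cup\mathcal W_1$ with $\langle Z-Y,W\rangle>\epsilon/12$. Regard the two classes as disjoint alphabets. Give $W\in\mathcal W_j$ the cost $b(W)=\log(4|\mathcal W_j|)$, and add a stop symbol of cost $\log4$. In both classes $b(W)\sigma(W)\le C\Theta$. Costs add along words, and the sum of $e^{-b}$ over all finite words is at most $4$.

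\emph{Step 4: encoding $Z$.} Start from $L=0$ and run stages $j=1,2,\dots$ with $\epsilon=2^{-j}$. As long as $\|Z-Y(L)\|>\epsilon$, record a witness $W$ and replace $L$ by $L+\epsilon W/(144\sigma(W))$. By (\ref{gain}), each step raises $\Psi$ by at least $c\epsilon^2b(W)/\Theta$, so the stage ends. Then record a stop symbol and set $Y^j=Y(L)$.

Let $b_j$ be the cost of the word recorded up to the end of stage $j$. This word determines $Y^1,\dots,Y^j$. Since $\Psi$ starts at $0$ and stays at most $3/4$,
\[
\sum_j4^{-j}b_j\le C\Theta .
\]

Let $\tilde Y^j$ keep the singular values of $Y^j$ that exceed $2^{1-j}$. Put $\tilde Y^0=0$ and $Z^j=\tilde Y^j-\tilde Y^{j-1}$. Let $N_j\le n$ be the number of singular values of $Z$ that exceed $2^{-j}$. By Weyl's inequality,
\[
Z=\sum_jZ^j,\qquad \|Z^j\|\le9\cdot2^{-j},\qquad \operatorname{rank}Z^j\le2N_j .
\]
The numbers $\ell_j=1+N_j+b_j/\Theta$ are nondecreasing, and $\sum_j4^{-j}\ell_j\le C$.

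\emph{Step 5: summation.} For every word of cost $b$ that ends with its $j'$-th stop symbol, and every $j\le j'$, apply (\ref{chaos}) to the matrices $Z^j,Z^{j'}$ determined by the word, with $u=2b+\Theta$. Since $j'\le b$, the total failure probability is at most $Ce^{-\Theta}$.

Now use $\sqrt{n\Theta}=n/r^3$, together with (\ref{triv}) and (\ref{norms}). It is likely that for every $Z$ and all $j\le j'$,
\[
|Q(Z^j,Z^{j'})|\le C\min\Big\{\frac n{r^3}\,2^{j'-j}\,4^{-j'}\ell_{j'},\ \ m\,2^{j-j'}\,4^{-j}\ell_j\Big\}.
\]
Use the first bound when $2^{j'-j}\le r^2$, and the second otherwise. The sum over $j\le j'$ is at most $C(n/r+m/r^2)\le Cn/r$.
\end{proof}

\section{Time evolution}

We now restore $\lambda$, and $\E$ refers to $\mu$. The marginal of $J$ has density proportional to $\Upsilon(J)$ with respect to $\mu_0$, where $\Upsilon\ge1$ is the average of $\exp(\lambda S^TJS'/\sqrt m)$ over uniform $S,S'$. By (\ref{sub}), $\Upsilon^2$ has $\mu_0$-mean at most $e^{C\lambda^2n}$. So for any event $\mathcal B$ concerning $J$,
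\begin{equation}\label{tilt}
\mu(\mathcal B)\le\mu_0(\mathcal B)^{1/2}e^{C\lambda^2n}.
\end{equation}

Under (\ref{window}), let $\mathcal G$ be the event that (\ref{norms}) and the conclusions of Lemmas~\ref{sparse} and~\ref{exch} hold. For small $\lambda_0$, $\mathcal G$ is likely under $\mu$. The bound $\Upsilon\le e^{|\lambda|n\sqrt m}$ and (\ref{dens}) also give
\begin{equation}\label{dens2}
\mu(J)\le e^{2\Lambda n^2}\pi(J).
\end{equation}

\subsection{A curvature inequality}

Let $e$ run over all neurons and synapses. In a configuration $X$, let $c_{e,y}$ be the conditional probability of the value $y$ at $e$, and let $\nabla_{e,y}f$ be the change of $f$ when $e$ is set to $y$. Sums over moves $(e,y)$ exclude the current value. Put
\[
c_e=\sum_yc_{e,y},\qquad \mathcal D_e=\sum_yc_{e,y}(\nabla_{e,y}f)^2,\qquad \mathcal D=\sum_e\mathcal D_e .
\]
The generator is $\mathcal L=\sum c_{e,y}\nabla_{e,y}$, the semigroup is $P_t$, and the Dirichlet form is $\cE(f)=\frac12\E\mathcal D$.

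Changing $J_{ia}$ by $d\ne0$ changes $\beta E$ by
\[
\kappa d(\Delta J)_{ia}+\frac\kappa2d^2\sum_{l\ne i}J_{la}^2+O(1).
\]
On $\mathcal G$, for an inactive synapse, this lies between $p\gamma/8-C$ and $C\gamma$. Hence, for large $K_0$,
\begin{equation}\label{rates}
e^{-C\gamma}\le c_e\le r^{-30}\ \text{ for inactive synapses},\qquad
\sum_{\text{synapses}}c_e\le3r^{-29}nm .
\end{equation}

The next lemma uses the discrete Bochner identity of Boudou, Caputo, Dai Pra and Posta \cite{BCDP}. Functional inequalities with small additive errors have been used to prove sampling results, for example in \cite{HMRW}. Here the inequality is used to prove freezing.

\begin{lemma}\label{curv}
Under the hypotheses of Theorem~\ref{glass} there is $\zeta\le e^{-\delta n}$ such that, for all $f$ with $|f|\le1$ and all $t\ge0$,
\begin{equation}\label{decay}
\cE(P_tf)\le e^{-t}\cE(f)+\zeta,\qquad
\E\big(f(X_t)-f(X_0)\big)^2\le4\cE(f)+2t\zeta .
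\end{equation}
Under the hypotheses of Theorem~\ref{liquid}, the same holds with $\zeta=e^{-n/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: the identity.} Expand $\E(\mathcal Lf)^2$ as a sum over pairs of moves. The pairs at a common site contribute $\cE(f)$.

For $e\ne e'$, let $w$ be the joint conditional law of the two sites, with marginals $w_1,w_2$. Let $x,x'$ be the current values, and put $\rho=w(y,y')/(w_1(y)w_2(y'))$. The weight $\mu(X)c_{e,y}c_{e',y'}\rho$ equals the probability of the remaining variables times
\[
\frac{w(x,x')\,w(y,x')\,w(x,y')\,w(y,y')}{w_1(x)\,w_1(y)\,w_2(x')\,w_2(y')}.
\]
So it is the same at the four corners of the square $\{x,y\}\times\{x',y'\}$. The sum of $\nabla_{e,y}f\,\nabla_{e',y'}f$ over these corners, with the moves taken inside the square, is the square of the mixed difference of $f$. Therefore
\begin{equation}\label{boch}
\E(\mathcal Lf)^2\ge\cE(f)-\E\mathcal R,\qquad
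\mathcal R=\sum_{e\ne e'}\sum_{y,y'}c_{e,y}c_{e',y'}(\rho-1)\nabla_{e,y}f\,\nabla_{e',y'}f .
\end{equation}

\emph{Step 2: the interaction.} Let $\chi_{ee'}=1$ if $e,e'$ are synapses in a common row or column, and $\chi_{ee'}=0$ otherwise. The mixed difference of $\beta E$ under the two moves is
\[
V(y,y')=K_{ee'}(y-x)(y'-x')+O(\kappa\chi_{ee'}).
\]
For synapses $e=(i,a)$ and $e'=(l,b)$,
\[
K_{ee'}=\kappa\big(1_{i=l}\,G_{ab}+1_{a=b}\,\Delta_{il}+1_{i\ne l}\,J_{la}J_{ib}\big).
\]
The remaining nonzero entries are $\pm\lambda/\sqrt m$ between a synapse and its two endpoints, and $-\lambda J_{ia}/\sqrt m$ between two neurons. They form a matrix of norm at most $C|\lambda|$ when $\|J\|^2\le Cm$. On $\mathcal G$ all entries of $K$ are at most $1$ in absolute value.

The law $w$ is proportional to $e^{-V}$ times the product of the two single-site conditional laws in $X$. Let $\bar x_e$ be the conditional mean at $e$ in $X$. Expanding to first order in $V$ gives
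\[
\rho-1=-K_{ee'}(y-\bar x_e)(y'-\bar x_{e'})+O(K_{ee'}^2+\kappa\chi_{ee'}).
\]
Put $z_e=\sum_yc_{e,y}(y-\bar x_e)\nabla_{e,y}f$, so that $z_e^2\le4c_e\mathcal D_e$. Using $2|ab|\le a^2+b^2$ in the error term, we get
\begin{equation}\label{Rbound}
|\mathcal R|\le|z^TKz|+C\,\mathcal D\,\max_e\sum_{e'}(K_{ee'}^2+\kappa\chi_{ee'})c_{e'} .
\end{equation}

\emph{Step 3: the glass.} The synaptic block of $K$ has the quadratic form
\[
\kappa\Big(\sum_iZ_i\cdot GZ_i+\tr Z^T\Delta Z+Q(Z,Z)\Big).
\]
On $\mathcal G$ its norm is at most $C\gamma r$, by (\ref{norms}) and (\ref{triv}). Its restriction to the active synapses has norm at most $C\gamma/r$, by Lemmas~\ref{sparse} and~\ref{exch}. The part of $z$ on inactive synapses has norm at most $2r^{-15}\sqrt{\mathcal D}$, by (\ref{rates}). Hence $|z^TKz|\le C(\gamma/r+|\lambda|)\mathcal D$.

The sum over $e'$ in (\ref{Rbound}) has the following contributions.
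\begin{itemize}
\item The terms $\kappa^2G_{ab}^2$ and $\kappa^2\Delta_{il}^2$ give at most $C\gamma^2/r^2$ for active $e'$, by Lemma~\ref{sparse}(ii),(iii). For inactive $e'$ they give at most $Cr^{-30}\gamma^2r^2$.
\item The other synaptic terms of $K^2_{ee'}$ give at most $C\kappa^2r^{-29}nm$, by (\ref{rates}).
\item The terms $\kappa\chi_{ee'}$ give at most $2\kappa(k+r^{-30}m)$.
\item The terms involving neurons give at most $C\lambda^2$.
\end{itemize}
Thus $|\mathcal R|\le\mathcal D/4$ on $\mathcal G$, for large $r$ and small $\lambda_0$.

\emph{Step 4: the liquid.} Here let $\mathcal G$ be the event (\ref{norms}). By (\ref{tilt}), $\mu(\mathcal G^c)\le e^{-n/3}$. On $\mathcal G$ we have $\|K\|\le C(\gamma r+\sqrt\gamma+|\lambda|)$. Using only $c_{e'}\le1$, the sum in (\ref{Rbound}) is at most $C(\gamma^2r^2+\gamma r+\lambda^2)$. So again $|\mathcal R|\le\mathcal D/4$ on $\mathcal G$, if $c$ is small.

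\emph{Step 5: integration.} All mixed differences of $\beta E$ are bounded uniformly in $n$. So $|\mathcal R|=O(n^4)$ everywhere when $|f|\le1$. By (\ref{boch}), $\E(\mathcal Lf)^2\ge(\cE(f)-\zeta)/2$, with $\zeta$ as stated. Since $\frac d{dt}\cE(P_tf)=-2\E(\mathcal LP_tf)^2$, the first bound in (\ref{decay}) follows. The second follows from
\[
\E\big(f(X_t)-f(X_0)\big)^2=4\int_0^{t/2}\cE(P_uf)\,du .\qedhere
\]
\end{proof}

\subsection{The conserved quantity}

We prove parts (a) and (b) of Theorem~\ref{glass} and the first half of (c). From now on $e$ denotes a synapse.

By (\ref{rates}) and permutation symmetry, $\delta\le\E c_e\le4r^{-29}$. The lower bound is the second claim of (a). Since $\cE(J_e)\le2\E c_e$, (\ref{decay}) gives
\begin{equation}\label{frozen}
\E\big(J_e(t)-J_e(0)\big)^2\le Cr^{-29}\qquad(t\le e^{\delta n}).
\end{equation}
Lemma~\ref{sparse}(i) gives $\E J_e^2\ge3p/4-o(1)$. Hence $q(t)\ge p/2$ in this range.

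Let $\bar J_e=P_nJ_e$, the expected value of the synapse after time $n$. By (\ref{decay}), $\cE(\bar J_e)\le e^{-\delta n}$. For a threshold $\vartheta\in[\frac13,\frac23]$ define
\[
\hat J_e=\sgn(\bar J_e)\,1_{|\bar J_e|>\vartheta}.
\]
This map is gauge covariant, because the dynamics commutes with gauge transformations.

If $\vartheta$ is uniform, a given move changes $\hat J_e$ with probability at most $6|\nabla\bar J_e|$. Let $\phi$ be the equilibrium rate at which the matrix $\hat J$ changes. By Cauchy--Schwarz, the average of $\phi$ over $\vartheta$ is at most $O(n)\sum_e\cE(\bar J_e)^{1/2}$. So we can fix $\vartheta$ such that $\phi\le e^{-\delta n}$. The expected number of changes up to time $t$ is $t\phi$, which proves (a).

Let $\phi_\Omega$ be the equilibrium flux out of the state $\Omega$, so that $\sum_\Omega\phi_\Omega=\phi$. The states with $\phi_\Omega>\sqrt\phi\,\mu(\Omega)$ have total weight at most $\sqrt\phi$. From any other state, the probability of leaving by time $t$ is at most $t\sqrt\phi$. This proves the last claim of (b).

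Next let $\mathcal U$ be the union of the states in which the mean number of $e$ with $J_e\ne\hat J_e$ exceeds $nm/r^2$. Put $f=1_{\mathcal U}J_e$. Then
\[
\cE(f)\le2\E[1_{\mathcal U}c_e]+2\phi,\qquad \E(P_nf-1_{\mathcal U}\bar J_e)^2\le n\phi .
\]
By Jensen's inequality and (\ref{decay}), $\E(f-P_nf)^2\le4\cE(f)+2n\zeta$. Also $1_{J_e\ne\hat J_e}\le9(J_e-\bar J_e)^2$. Summing over $e$ and using (\ref{rates}), we obtain
\[
\frac{nm}{r^2}\,\mu(\mathcal U)\le C\,\E\Big[1_{\mathcal U}\sum_ec_e\Big]+e^{-\delta n}\le Cr^{-29}nm\,\mu(\mathcal U)+2e^{-\delta n}.
\]
Hence $\mu(\mathcal U)\le e^{-\delta n}$.

Finally, call $J$ \emph{typical} if its fraction of nonzero entries is within $r^{-2/5}$ of $p$. This is likely, by Hoeffding's inequality and (\ref{dens2}). So we may discard the states in which atypical $J$ have conditional probability above $1/4$.

In each remaining state, at least half of the weight lies on typical $J$ within Hamming distance $4nm/r^2$ of $\hat J$. There are at most $\exp(Cnm\,r^{-2}\log r)$ such matrices. By (\ref{dens2}), each has weight at most
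\[
\exp\big[-(s-Cr^{-2/5}-2\Lambda/r)nm\big].
\]
For large $r$ this gives $\mu(\Omega)\le e^{-(s-r^{-1/3})nm}$, and (b) is proved.

\subsection{Forgetting}

The following is a quantitative form of Elitzur's argument \cite{Elitzur}. Let $e=(i,a)$ and $f=P_tJ_e$, so that $q(2t)=\E f^2$. The function $f$ is odd under the gauge transformation that reverses $S'_a$ and column $a$. Carry out this transformation one variable at a time, in a fixed order, starting from $X\in\mathcal G$.

Along the path, the loop term of $\beta E$ rises by at most $\kappa n\|\Delta\|+\kappa n^2\le C(\sqrt\gamma+\gamma)n$, and the neuron term changes by $O(\sqrt n)$. Every single-site energy difference at the sites being flipped is $O(\sqrt n)$, by (\ref{norms}). So each step has rate at least $e^{-O(\sqrt n)}$. The configuration after a given number of steps determines $X$. Cauchy--Schwarz along the path therefore gives
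\begin{equation}\label{elitzur}
q(2t)\le e^{C(\sqrt\gamma+\gamma)n+o(n)}\,\cE(P_tJ_e)+\mu(\mathcal G^c).
\end{equation}
The spectral theorem gives $\cE(P_tJ_e)\le1/t$. This proves the second half of (c) and completes Theorem~\ref{glass}.

In the setting of Theorem~\ref{liquid}, we have $\cE(P_tJ_e)\le e^{-t}+e^{-n/4}$. For small $c$, (\ref{elitzur}) then gives $q(2n)\le e^{-n/9}$. For $t\le n$,
\[
q(2t)=q(2n)+2\int_t^n\cE(P_uJ_e)\,du\le2e^{-t}+e^{-n/10}.
\]
Since $q$ is nonincreasing, Theorem~\ref{liquid} follows.

\subsection{Storage of associations}

We prove Corollary~\ref{assoc}. Call $b\in\{0,\pm1\}^n$ \emph{dense} if it has at least $pn/2$ nonzero entries. Let $b,b'$ be dense and $\xi$ uniform. The two-dimensional central limit theorem gives, uniformly in $b,b'$,
\begin{equation}\label{angle}
\Prob(\sgn\xi\cdot b\ne\sgn\xi\cdot b')=\angle(b,b')/\pi+o(1).
\end{equation}
In particular, the two signs agree with probability at most $\frac12\exp(C|b\cdot b'|/n+o(1))$.

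Draw $X\sim\mu$ independently of the cues $\xi=(\xi^\nu)$. Let $O$ be the $M\times m$ array of responses $\sgn\sum_i\xi_i^\nu J_{ia}$. For a column $b$, let $o(b)\in\{\pm1\}^M$ be its vector of responses. By (\ref{dens2}), the conditional entropy of $O$ satisfies
\[
H(O|\xi)\ge-2\Lambda n^2-\sum_a\E\log\pi\{b':o(b')=o(J_{\cdot\,a})\}.
\]
For dense $b$ and small $\alpha$, Jensen's inequality over $\xi$ gives
\[
\E_\xi\log\pi\{b':o(b')=o(b)\}\le\log\Big(e^{-cn}+2^{-M}\E_\pi e^{C\alpha|b\cdot b'|+o(n)}\Big)\le-M\log2+C\alpha^2n+o(n).
\]
It is likely that all columns of $J$ are dense. So the relative entropy of $O$ given $\xi$, with respect to the uniform law, has mean at most
\[
Mm\big(C\alpha+2\Lambda/(\alpha r)+o(1)\big).
\]

Marton's inequality \cite{Marton} states that a law with relative entropy $h$ with respect to a product law on $N$ coordinates can be coupled to it with a mean fraction of disagreements at most $\sqrt{h/2N}$. Apply it for each $\xi$. Choosing $\alpha$ small and then $r$ large, we couple $O$ to a uniform array $\eta$, independent of $\xi$, with a mean fraction of disagreements at most $\varepsilon/2$.

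Choose $X_0$ from the conditional law of $X$ given $(\xi,\eta)$, and run the dynamics with fresh noise. The trajectory is then in equilibrium and independent of $\xi$. By (\ref{frozen}) and (\ref{angle}), each response at time $t\le e^{\delta n}$ differs from its initial value with probability at most $Cr^{-14}+o(1)\le\varepsilon/2$. This proves the corollary.

\section{Summary and outlook}

The results, and the questions they leave, are these.

\medskip
\noindent-- In the range of Theorem~\ref{glass}, uniform long-range frustration produces a glass phase in the gauge network. The number of inequivalent states is exponential in the number of synapses.

\medskip
\noindent-- Long-term memory is carried by the gauge-covariant matrix $\hat J$. It is conserved for a time exponential in $n$ while the individual synapses keep changing. At weak loop coupling the synapses forget in a time of order one.

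\medskip
\noindent-- The proof uses the positivity of $1-p+p\cos x$. It does not cover $\pm1$ synapses, so the original model of \cite{CKPR} remains open. The complete graph and strong coupling to the neurons are not covered either.

\medskip
\noindent-- We have not located the transition between the two ranges of $\gamma$ in Table~1. We make no claim about singularities of the free energy.

\medskip
\noindent-- Corollary~\ref{assoc} shows that suitable states exist. Whether a local learning rule can reach them in polynomial time is open.

\end{document}
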